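# Sparse Hamiltonian learning at fixed minimum duration: a short proof by extrapolation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a recent theorem on learning a sparse Pauli Hamiltonian from evolutions that each last at least a fixed time $T>0$. Let $H$ be a traceless $n$-qubit Hamiltonian with operator norm at most one and at most $m$ Pauli terms, whose labels are unknown and may be nonlocal. With ancillas, known interleaved gates, and ideal forward queries of chosen durations $t\ge T$, all coefficients can be learned to error $\varepsilon$ with probability at least $5/6$. The query count and total evolution time are $\widetilde O_T(m^5/\varepsilon)$. Gate and classical costs are polynomial in $n,m,\varepsilon^{-1}$ on every run.

The proof rests on one bound. If an estimate $G$ is within $1/r$ of $H$ in operator norm, then $(e^{iGt}e^{-iHt})^r$ is bounded on each disc of complex times, uniformly in $r$. Its derivative at zero is $-ir(H-G)$, so Lagrange extrapolation from allowed durations recovers the amplified residual. Repeating this step from $G=0$ replaces both the coarse learner and the spectral filter of the original proof. The exponent of $m$ is independent of $T$, but the hidden constants are very large.

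**Draft status.** The theorem, with a $T$-dependent polynomial in place of $m^5$, is due to [1]. The proof given here has not been independently reviewed.

## 1 The question and the result

The coefficients of a Hamiltonian can be read from the derivative of its propagator at time zero. A minimum query duration keeps every measurement away from that point. One can still extrapolate to zero, but extrapolation magnifies statistical noise, which seems to conflict with a cost linear in $1/\varepsilon$. Shin, Lee, and Oh [2] asked whether that cost is compatible with polynomial dependence on sparsity at an arbitrary fixed minimum duration. The manuscript [1] showed that it is.

We prove the same result by amplifying the residual first and extrapolating afterwards. Each extrapolation then needs accuracy only of order $1/m$, however small $\varepsilon$ may be.

Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$. The unknown Hamiltonian is

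$$
H=\sum_{P\in\mathcal P_n\setminus\{I\}}a_PP,\qquad a_P\in\mathbb R,\qquad |\operatorname{supp}(a)|\le m,\qquad \|H\|\le 1, \tag{1}
$$

where $\|\cdot\|$ is the operator norm. The bound $m\ge1$ is given and the support is not. A query applies $e^{-iHt}$ for a duration $t\ge T$ of the learner's choice. Ancillas and known gates are available between queries. The total evolution time is the sum of all query durations.

**Theorem 1.** *Fix $T>0$. There is an algorithm that, given $0<\varepsilon<1$ and query access to any $H$ satisfying (1), outputs at most $m$ Pauli labels with real coefficients $\hat a_P$ such that*

$$
\Pr\Big\{\max_{P\ne I}|\hat a_P-a_P|\le\varepsilon\Big\}\ge\frac56,
$$

*where $\hat a_P=0$ for labels not in the output. On every measurement history, the query count and total evolution time are $\widetilde O_T(m^5/\varepsilon)$, and the known gates and classical computation cost a polynomial in $n,m,\varepsilon^{-1}$. All queries are uncontrolled forward evolutions lasting at least $T$.*

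Here $\widetilde O_T$ hides constants depending on $T$ and powers of logarithms of $m$ and $1/\varepsilon$. The access model and guarantees are those of [1, Theorem 1]. The bound obtained there is $\widetilde O_T(\mathrm{poly}_T(m)+m^8/\varepsilon)$, where the degree of the first polynomial depends on $T$.

### 1.1 Relation to earlier work

Hu et al. [3] learn sparse Hamiltonians of unknown support at the Heisenberg limit using short evolutions. At constant minimum duration, the bounds of [2] are exponential or quasi-polynomial in $m$.

The closest work is [1], which contains the only earlier proof of the polynomial bound that we know. It first obtains a coarse estimate from a two-copy swap test. It then inverts the linear response of the residual with a two-time filter, implemented as a linear combination of unitaries. We take three ingredients from it:

- Lagrange extrapolation from equally spaced allowed durations, with the accompanying bound on the weights. In [1] this is applied to $e^{-iHt}$ alone, to show that the coarse learner finds the large labels.
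- The use of the identity amplitude of a Choi state as a phase reference.
- An abort rule that bounds the cost of failed runs.

No result of [1] is assumed below.

The other ingredients also have a history. Halving the error by learning the residual Hamiltonian is the framework of Dutkiewicz, O'Brien, and Schuster [4]; Haah, Kothari, O'Donnell, and Tang [5] give a related bootstrap for unitaries. Bakshi, Liu, Moitra, and Tang [6] use powers of a compensated evolution, and round small estimates to zero, to learn local Hamiltonians with a sufficiently small step. Bell sampling of a unitary appears in Montanaro and Osborne [7]. Arunachalam, Dutt, and Escudero Gutiérrez [8] use it to find large labels before estimating their coefficients, and Lemma 4 is a variant of that procedure.

Derivatives at time zero are estimated by polynomial interpolation in [9, 10, 11]. Rendon, Watkins, and Wiebe [12] use complex-time bounds to interpolate product formulas in their step size.

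What we add is the observation that the compensated power obeys a complex-time bound that does not grow with the amplification. Extrapolation can therefore perform every stage of the bootstrap, including the first.

### 1.2 Notation and organization

For an $n$-qubit operator $A$, write $A_P=2^{-n}\operatorname{Tr}(PA)$. Then $A=\sum_PA_PP$ and $|A_P|\le\|A\|$.

A *Bell sample* of a unitary $V$ is obtained by applying $V$ to one half of $n$ Bell pairs and measuring in the Bell basis. The outcomes are indexed by $\mathcal P_n$, and $P$ occurs with probability $|V_P|^2$. One sample takes one use of $V$ and $O(n)$ Clifford gates. The quantity we measure is the *signal*

$$
\sigma_P(V)=\operatorname{Re}\big(iV_P\overline{V_I}\big),\qquad P\ne I,
$$

which does not depend on the global phase of $V$.

Section 2 gives the extrapolation formula. Section 3 shows that it applies to the signal of the amplified residual, and Section 4 measures that signal. Section 5 proves Theorem 1. Appendix A records an alternative choice of parameters and is not needed for the theorem.

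## 2 A derivative from allowed durations

Given $\tau\ge1$, a radius $R\ge4\tau$, and an integer $L\ge1$, define nodes and weights for $0\le j\le L$, and a tolerance, by

$$
t_j=\tau\Big(1+\frac jL\Big),\qquad w_j=\frac1{t_j}\prod_{k\ne j}\frac{t_k}{t_k-t_j},\qquad \mu=\Big(\frac{2\tau}R\Big)^L. \tag{2}
$$

All nodes lie in $[\tau,2\tau]$.

**Lemma 2.** *Let $F$ be entire, with $F(0)=0$ and $|F(t)|\le M$ for $|t|=R$. If real numbers $y_j$ satisfy $|y_j-\operatorname{Re}F(t_j)|\le\mu$ for all $j$, then*

$$
\Big|\sum_{j=0}^Lw_jy_j-\operatorname{Re}F'(0)\Big|\le(M+1)\,16^L\mu .
$$

*Proof.* Let $q$ be the degree-$L$ Taylor polynomial of $F$ at zero. Then $q(t)/t$ is a polynomial of degree less than $L$ whose value at zero is $F'(0)$. Lagrange's formula for this value reads

$$
\sum_jw_jq(t_j)=F'(0).
$$

Cauchy's estimate bounds the $k$th Taylor coefficient of $F$ by $MR^{-k}$. Since $2\tau/R\le1/2$,

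$$
|F(t_j)-q(t_j)|\le M\sum_{k>L}(2\tau/R)^k\le M\mu .
$$

Hence $|y_j-\operatorname{Re}q(t_j)|\le(M+1)\mu$. The weights are real, so it remains to bound their absolute sum. Using $1\le t_k\le2\tau$ and $|t_k-t_j|=\tau|k-j|/L$,

$$
\sum_j|w_j|\le\sum_{j=0}^L\frac{(2L)^L}{j!\,(L-j)!}=\frac{(4L)^L}{L!}\le(4e)^L\le16^L. \qquad\square
$$

## 3 The amplified residual at complex times

For a known Hermitian estimate $G$ and an integer $r\ge1$, put

$$
V(t)=\big(e^{iGt}e^{-iHt}\big)^r. \tag{3}
$$

For real $t\ge T$, this unitary is implemented by $r$ allowed queries and $r$ known compensators $e^{iGt}$. Other values of $t$ occur only in the analysis.

**Lemma 3.** *Suppose $\|H-G\|\le\eta\le1$. For each $P\neq I$ there is an entire function $F_P$ such that $\operatorname{Re}F_P(t)=\sigma_P(V(t))$ for real $t$, and*

$$
F_P(0)=0,\qquad F_P'(0)=r(a_P-G_P),\qquad |F_P(t)|\le\big(1+\eta e^{3|t|}\big)^{2r}\quad(t\in\mathbb C).
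$$

*Proof.* The single block $W(t)=e^{iGt}e^{-iHt}$ satisfies $W(0)=I$ and

$$
W'(t)=-i\,e^{iGt}(H-G)e^{-iHt}.
$$

Since $\|H\|\le1$ and $\|G\|\le2$, we have $\|W'(t)\|\le\eta e^{3|t|}$ for all complex $t$. Integrating along the segment from $0$ to $t$ gives

$$
\|W(t)\|\le1+\eta\int_0^{|t|}e^{3u}\,du\le1+\eta e^{3|t|}.
$$

Define

$$
F_P(t)=i\,V(t)_P\,\overline{V(\bar t)_I}.
$$

The factors $V(t)_P$ and $\overline{V(\bar t)_I}$ are entire, and each has modulus at most $(1+\eta e^{3|t|})^r$. For real $t$, the real part of $F_P(t)$ is the signal by definition. Finally, $V(0)=I$ and $V'(0)=-ir(H-G)$ give the two values at zero. $\square$

With $\eta=1/r$, the bound is at most $\exp(2e^{3|t|})$, which is independent of $r$, $m$, and $n$.

## 4 Measuring the signal

**Lemma 4.** *Let $0<\mu,p<1$. There is an integer $N=O(\mu^{-2}\log(2/(\mu p)))$ with the following property. For any $n$-qubit unitary $V$, at most $3N^2$ experiments yield numbers $y_P$ such that, except with probability $p$,*

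$$
|y_P-\sigma_P(V)|\le\mu\qquad\text{for every }P\ne I.
$$

*Each experiment uses $V$ once and $O(n)$ Clifford gates. The output is a list of at most $N$ labels, with $y_P=0$ off the list. Every $y_P$ is an integer multiple of $1/(2N)$ in $[-1,1]$.*

*Proof.* Choose $N$ of the stated order with $N\ge\mu^{-2}$ and $5Ne^{-N\mu^2}\le p$. Take $N$ Bell samples of $V$ and list the nonidentity labels seen. At most $\mu^{-2}\le N$ labels have $|V_P|>\mu$, and each is missed with probability at most $e^{-N\mu^2}$. If none is missed, every unlisted $P\neq I$ has $|\sigma_P(V)|\le|V_P|\le\mu$, so $y_P=0$ is accurate enough.

For a listed $P$, the unitaries $(I\pm iP)/\sqrt2$ are Clifford circuits of size $O(n)$. A Bell sample of $(I\pm iP)V/\sqrt2$ returns $I$ with probability

$$
\pi_\pm=\tfrac12|V_I\pm iV_P|^2=\tfrac12\big(|V_I|^2+|V_P|^2\big)\pm\sigma_P(V).
$$

Estimate each of $\pi_\pm$ by its frequency $\hat\pi_\pm$ in $N$ fresh samples, and set $y_P=(\hat\pi_+-\hat\pi_-)/2$. By Hoeffding's inequality, each of the at most $2N$ frequencies errs by more than $\mu$ with probability at most $2e^{-2N\mu^2}$. The total failure probability is at most $5Ne^{-N\mu^2}\le p$. The number of experiments is at most $N+2N^2\le3N^2$. $\square$

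## 5 Iteration, success probability, and total cost

We now prove Theorem 1. The compensators are treated as exact until Section 5.3.

### 5.1 The algorithm

Set $\tau=\lceil T\rceil$ and $R=2\cdot16^5\tau$, and fix an integer $M\ge\exp(2e^{3R})$. These depend only on $T$. Let $L$ be the least positive integer with $16^{4L}\ge4m(M+1)$, and take $t_j,w_j,\mu$ from (2). Then $\mu=16^{-5L}$, so

$$
(M+1)16^L\mu\le\frac1{4m},\qquad \mu^{-4}=(16^{4L})^5=O_T(m^5),\qquad L=O_T(\log 2m). \tag{4}
$$

Put $J=\lceil\log_2(1/\varepsilon)\rceil$ and $p=1/(12J(L+1))$.

Start from $H_0=0$. For $s=0,\dots,J-1$, set $G=H_s$, $r=2^s$, and $\zeta=2^{-s}/(4m)$, and do the following.

1. **Measure.** For each $0\le j\le L$, apply Lemma 4 with parameters $\mu,p$ to the unitary $V(t_j)$ of (3). Call the results $y_{jP}$.
2. **Extrapolate.** For $P\ne I$, set $b_P=G_P+r^{-1}\sum_jw_jy_{jP}$.
3. **Round.** Set $H_{s+1}=\sum_{P:\,|b_P|>\zeta}b_PP$. If this has more than $m$ terms, or a coefficient of magnitude above $2$, abort and output the empty list.

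If no stage aborts, output the terms of $H_J$.

### 5.2 Correctness

There are at most $J(L+1)$ calls to Lemma 4. Whatever the preceding history, each fails with probability at most $p$. Thus, with probability at least $11/12$, none fails. On this event we show by induction that no stage aborts and that

$$
\|H-H_s\|\le2^{-s}. \tag{5}
$$

For $s=0$ this is the assumption $\|H\|\le1$. Suppose it holds at stage $s$. Lemma 3, with $\eta=1/r$, gives $|F_P(t)|\le M$ on $|t|=R$. Lemma 2 and (4) then give, for every $P\ne I$,

$$
|b_P-a_P|=\frac1r\Big|\sum_jw_jy_{jP}-F_P'(0)\Big|\le\frac{(M+1)16^L\mu}{r}\le\zeta. \tag{6}
$$

Every label with $a_P=0$ is therefore discarded. Also $|b_P|\le1+\zeta<2$, so the stage does not abort. A retained coefficient has error at most $\zeta$, and a discarded one has $|a_P|\le2\zeta$. Hence $H-H_{s+1}$ has at most $m$ terms, each with coefficient at most $2\zeta$ in magnitude, and

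$$
\|H-H_{s+1}\|\le2m\zeta=2^{-s-1}.
$$

This proves (5). In particular, every coefficient of $H-H_J$ has magnitude at most $2^{-J}\le\varepsilon$.

### 5.3 Costs on every history

*Queries.* Stage $s$ runs at most $3N^2(L+1)$ experiments, each with $2^s$ queries. By (4) and $2^J<2/\varepsilon$, the query count is at most

$$
Q=3N^2(L+1)2^J=\widetilde O_T(m^5/\varepsilon). \tag{7}
$$

Each query is an uncontrolled forward evolution of duration in $[\tau,2\tau]$. The total evolution time is therefore at most $2\tau Q$.

*Known gates.* Apart from $O(n)$ Clifford gates per experiment, the only known operations are at most $Q$ compensators $e^{iGt_j}$. We compile them using two standard facts.

- For Hermitian $A_l$ with $\sum_l\|A_l\|\le\lambda$, the product $(\prod_le^{iA_l/k})^k$ is within $\lambda^2/k$ of $e^{i\sum_lA_l}$ in operator norm [13].
- A single-qubit unitary can be approximated to error $\delta$, up to phase, by $\operatorname{polylog}(1/\delta)$ Clifford and $\pi/8$ gates, found in time $\operatorname{polylog}(1/\delta)$ [14].

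By the abort rule, $G$ always has at most $m$ terms, with coefficients of magnitude at most $2$. The first fact thus applies to the Pauli terms of $Gt_j$ with $\lambda=4m\tau$. Each resulting Pauli rotation consists of $O(n)$ Clifford gates and one single-qubit rotation. Consequently every compensator can be compiled to error $\gamma=1/(12Q)$, up to phase, at cost polynomial in $n,m,\varepsilon^{-1}$.

Given the same preceding history, compilation moves the final state of an experiment with $r$ compensators by at most $r\gamma$ in norm, up to phase. Its outcome distribution therefore moves by at most $r\gamma$ in total variation. Couple the exact and compiled runs one experiment at a time. They differ with probability at most $Q\gamma=1/12$, so the compiled algorithm succeeds with probability at least $11/12-1/12=5/6$.

*Classical computation.* At each stage, $b_P$ vanishes unless $P$ occurs in $G$ or in one of the $L+1$ lists. Thus at most $m+(L+1)N$ labels are processed, each of length $n$. The weights $w_j$ are rationals with $O_T(L\log 2L)$ bits. Every $b_P$ is a sum of at most $J(L+1)$ rationals of the form $2^{-s}w_jy_{jP}$, drawn from the stages so far. Exact arithmetic therefore takes polynomial time. This completes the proof of Theorem 1. $\square$

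## 6 What the argument establishes

At a fixed positive duration, the compensated power (3) is nonlinear in the residual, and its linear part is averaged over conjugations by $e^{iGu}$. In [1], the first effect is controlled by starting from a coarse estimate, and the second is undone by the filter. Neither effect is present in the derivative at $t=0$, which is exactly $-ir(H-G)$.

Estimating that derivative removes the separate initialization and its swap test. It also removes the spectral lower bound, the Fourier construction and circuit for the filter, the second-order expansion in the residual, and the bias analysis of the filtered estimator. The only quantum experiment left is Bell sampling.

As in [1], the oracle is ideal and the known controls may be nonlocal. No robustness to unknown noise is claimed. The gain in the exponent of $m$ is purely asymptotic. The constant $M$ in Section 5 is doubly exponential in $T$, whereas the refinement constants of [1] are polynomial in $T$. Appendix A reduces our dependence to a single exponential.

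## A Another choice of constants

**Proposition 5.** *For every $T>0$ and $H$ satisfying (1), the accuracy and success probability of Theorem 1 can be attained with every query duration at least $T$ and an integer multiple of $2^{-39}$. The query count and total evolution time are then $\widetilde O((m^5+2^{CT})/\varepsilon)$, where $C$ and the hidden constants are absolute.*

*Proof.* Let $L$ be the least integer with $L\ge2^{39}\max\{1,T\}$ and $2^{28L}\ge128m$. Take $\tau=2^{-39}L$ and $R=L/8$. Then (2) gives $t_j=2^{-39}(L+j)\ge T$ and $\mu=2^{-35L}$. Run the algorithm of Section 5.1 with these values and with $r=\lceil2^{s-L}\rceil\le2^s$, keeping the formulas for $J$, $p$, and $\zeta$.

Assume (5). Since $e^{3R}\le2^L$ and $r-1<2^{s-L}$, Lemma 3 bounds $|F_P|$ on $|t|=R$ by

$$
(1+2^{L-s})^{2r}\le e^2(1+2^L)^2\le31\cdot4^L.
$$

With $M=31\cdot4^L$, the last inequality of (6) still holds:

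$$
\frac{(M+1)16^L\mu}{r}\le32\cdot2^{-29L}\cdot2^{L-s}\le\frac{2^{-s}}{4m}.
$$

The induction, the failure bound, and the compilation argument are unchanged. By minimality of $L$,

$$
\mu^{-4}=(2^{28L})^5=O\big(m^5+2^{O(T)}\big),\qquad L=O(T+\log2m).
$$

Substituting into the expression for $Q$ in (7), and into the time bound $2\tau Q$, proves the claim. $\square$

## Contributions

This argument was developed and written by an AI model from a reading of [1]. Borrowed ideas are credited in Section 1.1. No numerical computation was used.
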